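# Stepsizes without Prior Knowledge of Operator Norms Can Destroy Strong Convergence for Linear Split Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $A:H_1\to H_3$ and $B:H_2\to H_3$ be bounded linear operators between real Hilbert spaces. We study the problem

$$\text{find } x\in\bigcap_{i=1}^pC_i,\quad y\in\bigcap_{j=1}^rQ_j\quad\text{such that}\quad Ax=By \tag{1}$$

when all the sets are closed subspaces. With a small constant stepsize, the parallel and cyclic projection algorithms for (1) converge in norm. We prove that this property is lost under the self-adaptive stepsize of Zhao and He [Filomat 31 (2017), 559–573]. For each of the two algorithms, and each prescribed sequence of relaxation factors in a compact subinterval of $(0,2)$, we construct a problem with $p=2$, $r=1$ and a Hilbert–Schmidt operator whose iterates converge weakly but not in norm. No such example exists for $p=r=1$. As consequences, norm convergence also fails for the untruncated minimal-error Kaczmarz method on linear equations and for extrapolated block projections onto subspaces, both under periodic control. Finally, we give a truncation of the stepsize which needs no operator norm and restores norm convergence for all subspace problems.

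*2020 Mathematics Subject Classification.* Primary 47J25; Secondary 47H09, 46C05, 65J10.

*Keywords.* Split equality problem, self-adaptive stepsize, products of projections, strong convergence, Kaczmarz method, Hilbert space.

## 1. Introduction

All Hilbert spaces in this paper are real. The identity operator is denoted by $I$, and the projection onto a closed convex set $C$ by $P_C$.

The split feasibility problem of Censor and Elfving [6] asks for $x\in C$ with $Ax\in Q$. It is usually solved by Byrne's CQ algorithm [5], whose stepsize must be smaller than $2/\|A\|^2$. Moudafi [16] replaced the constraint $Ax\in Q$ by a coupling $Ax=By$, and (1) is the multiple-set form of his problem. His stepsizes again depend on operator norms.

López et al. [15] removed this dependence for the split feasibility problem by a stepsize of Polyak's type [19]. Zhao and He [22] did the same for (1), and more generally for common fixed points of quasi-nonexpansive mappings. Put

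$$\tilde x_k=x_k-\gamma_kA^*(Ax_k-By_k),\qquad \tilde y_k=y_k+\gamma_kB^*(Ax_k-By_k).$$

For problem (1), their parallel algorithm is

$$x_{k+1}=\sum_{i=1}^p\lambda_iP_{C_i}\tilde x_k,\qquad y_{k+1}=\sum_{j=1}^r\lambda_j'P_{Q_j}\tilde y_k, \tag{2}$$

where each family of weights is positive and sums to one. Their cyclic algorithm is

$$x_{k+1}=P_{C_{i(k)}}\tilde x_k,\qquad y_{k+1}=P_{Q_{j(k)}}\tilde y_k, \tag{3}$$

where $i(k)=(k \bmod p)+1$ and $j(k)=(k\bmod r)+1$. The stepsize is taken from $(0,2\tau_k)$, where

$$\tau_k=\frac{\|Ax_k-By_k\|^2}{\|A^*(Ax_k-By_k)\|^2+\|B^*(Ax_k-By_k)\|^2}.$$

The standard choice is

$$\gamma_k=\rho_k\tau_k,\qquad 0<\inf_k\rho_k\le\sup_k\rho_k<2. \tag{4}$$

The convergence theorems of [22] concern the weak topology, and Remark 3.8 there asks for fast algorithms that converge strongly.

For general convex sets, strong convergence already fails for alternating projections. This is Hundal's theorem [11]; see [3, 4] for recent developments. For subspaces, the theorem of von Neumann and Halperin [9] gives norm convergence of cyclic projections, and Sakai [20] extended it to quasi-periodic orders. Norm convergence in the linear case has recently been established for FISTA as well [1]. Paszkiewicz [17], Kopecká and Müller [12], and Kopecká and Paszkiewicz [13] showed that products of projections onto subspaces can diverge, but their examples need a highly irregular order.

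Algorithms (2) and (3) use a periodic order, and with a small constant stepsize they converge in norm for subspaces. It is therefore natural to ask whether the rule (4) keeps this basic property. We know of no earlier result that decides the question. It also arises for extrapolated projection methods [2, 7, 18] and for Kaczmarz-type methods with projective steps [14], which use stepsizes of the same form.

In this paper we show that the answer is negative. Our results are the following.

- For every prescribed sequence $\{\rho_k\}$ as in (4), each of the algorithms (2) and (3) fails to converge in norm on some subspace problem with $p=2$ and $r=1$ (Theorem 3.3). This includes the basic choice $\rho_k\equiv1$.
- For $p=r=1$ the rule (4) gives norm convergence on every subspace problem. For arbitrary $p$ and $r$, so does a truncation of (4) by a multiple of the mean of the earlier stepsizes (Theorem 3.1 and Corollary 3.2).

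The failure is therefore caused by the combination of two features of [22]: several sets, and stepsizes that are not bounded in advance. We transfer the counterexample to the Kaczmarz and extrapolated methods in Corollary 3.7.

As in [11, 17, 12], the divergent orbit turns through infinitely many right angles with a small loss of norm. The new difficulty is that we control neither the order of the operators nor the stepsizes. Moreover, a long step amplifies the components of the iterate that belong to large singular values. We therefore construct the orbit first, and then recover the operator and the subspaces from it by interpolation. Describing a linear operator through inner products of iterates is an idea familiar from performance estimation [21].

## 2. Preliminaries

We write $\to$ and $\rightharpoonup$ for strong and weak convergence, and $u\otimes v$ for the operator $h\mapsto\langle h,v\rangle u$. Inequalities between self-adjoint operators are inequalities between quadratic forms.

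We use the following consequence of $2st\le s^2+t^2$. If $\epsilon_{km}=\epsilon_{mk}\ge0$ and $\sum_{m\ne k}\epsilon_{km}\le\vartheta$ for every $k$, then

$$\sum_{k\ne m}\epsilon_{km}|s_k||s_m|\le\vartheta\sum_k s_k^2. \tag{5}$$

**Lemma 2.1.** *Let $a,b$ be linearly independent vectors with $\langle a-b,b\rangle>0$. Then there is a self-adjoint operator $T$ on $\operatorname{span}\{a,b\}$ with eigenvalues in $(0,1)$ and $Ta=b$.*

*Proof.* The number $s=\|2b-a\|/\|a\|$ lies in $(0,1)$. Let $R$ be the reflection of the plane that maps $a$ to $(2b-a)/s$, and take $T=(I+sR)/2$. □

The next lemma provides a finite orbit that leaves the kernel of one operator and lands exactly in the kernel of another. Every step satisfies the smallness condition (ii).

**Lemma 2.2.** *Let $0<\kappa\le1/2$. There are a separable Hilbert space $F$, operators $0\le M_F\le I$ and $0\le N_F\le I/8$, numbers $0<s_0=\dots=s_{n-1}<s_n$, and vectors $f_0,\dots,f_{n+1}$ with*

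$$f_{i+1}=(I-N_F-s_iM_F)f_i\qquad(0\le i\le n),$$

*such that*

*(i) $N_Ff_0=0$ and $M_Ff_{n+1}=0$;*

*(ii) $s_i\|M_Ff_i\|^2<\kappa\langle M_Ff_i,f_i\rangle$ for $0\le i\le n$;*

*(iii) $f_{n+1}\notin\operatorname{span}\{f_0,\dots,f_n\}$.*

*Proof.* Let $F=\mathbb R\times L^2(0,\kappa/2)\times\mathbb R$. Define

$$M_F(\alpha,h,\beta)=(\alpha,\mu h(\mu),0),\qquad N_F=\nu\,v\otimes v,\qquad v=(\delta,1,1),$$

where $\mu$ is the variable in $(0,\kappa/2)$. We shall choose first $\delta>0$ small and then $\nu>0$ small. Put $e=(0,0,1)$, $\bar s=\kappa/2$ and $S=1+\kappa/4$, and write $\Omega_s=I-N_F-sM_F$.

The operator $I-SM_F$ is invertible. Hence, for small $\nu$,

$$f:=\Omega_S^{-1}e=e+\nu\Big(-\frac{4\delta}{\kappa},\ \frac1{1-S\mu},\ 1\Big)+O(\nu^2). \tag{6}$$

As $\nu\to0$, the ratio $S\|M_Ff\|^2/\langle M_Ff,f\rangle$ has a limit which is continuous in $\delta$. At $\delta=0$ this limit is at most $S\kappa/2<\kappa$. Fix $\delta>0$ so that the ratio is less than $\kappa$ for all small $\nu$.

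The largest spectral value $\bar s$ of $\bar sM_F$ is a simple isolated eigenvalue. Thus the largest spectral value of $N_F+\bar sM_F$ is a simple isolated eigenvalue $\theta=\bar s+O(\nu)$, with unit eigenvector $\omega=(1,0,0)+O(\nu)$. Since $M_Fe=0$, we have

$$\theta\langle\omega,e\rangle=\nu\langle v,\omega\rangle=\nu\delta+O(\nu^2).$$

Together with (6), this gives $\langle\omega,f\rangle=-2\nu\delta/\kappa+O(\nu^2)<0$. Also $\langle\omega,v\rangle>0$. Therefore

$$(1-\theta)^n\langle\Omega_{\bar s}^{-n}f,v\rangle\to\langle f,\omega\rangle\langle\omega,v\rangle<0\qquad(n\to\infty).$$

Choose $n\geq 1$ with $\langle\Omega_{\bar s}^{-n}f,v\rangle<0$. On the other hand, $\langle\Omega_0^{-n}f,v\rangle>0$, because $v$ is an eigenvector of $\Omega_0$ with a positive eigenvalue and $\langle f,v\rangle>0$. The operators $\Omega_s$ are invertible for $0\le s\le\bar s$, so $\langle\Omega_s^{-n}f,v\rangle=0$ for some $s\in(0,\bar s)$. Set

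$$s_0=\dots=s_{n-1}=s,\qquad s_n=S,\qquad f_i=\Omega_s^{\,i-n}f\ \ (i\le n),\qquad f_{n+1}=e.$$

Then (i) holds.

Let $h_i$ be the middle component of $f_i$ and let $\pi_i=\langle v,f_i\rangle$. Then $h_{n+1}=0$ and

$$(1-s_i\mu)h_i(\mu)=h_{i+1}(\mu)+\nu\pi_i .$$

Both $\pi_n$ and $\pi_{n-1}$ equal $1+O(\nu)$, uniformly in $s\in(0,\bar s)$. So $h_n=\nu\pi_n/(1-S\mu)$ is a nonzero rational function. The value of $h_n+\nu\pi_{n-1}$ at $\mu=1/s$ is

$$\nu\Big(\pi_{n-1}-\frac{s}{S-s}\,\pi_n\Big),$$

which is nonzero because $s/(S-s)\le1/3$. By backward induction, $h_i$ has a pole of exact order $n-i$ at $1/s$ for $0\le i<n$. Hence $h_0,\dots,h_n$ are linearly independent. Since $h_{n+1}=0$ and $f_{n+1}\neq0$, this proves (iii).

It also shows that $M_Ff_i\ne0$ for $i\le n$. So (ii) holds for $i<n$ because $s<\kappa$ and $M_F\le I$. For $i=n$ it holds by the choice of $\delta$. □

We now describe the orbits from which the counterexample will be recovered.

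**Definition 2.3.** A *$\kappa$-scheme* consists of

- a separable Hilbert space $H$ and an operator $0\le N\le I/2$ on it;
- vectors $\xi_k\in H$ and weights $t_k>0$, for $k\ge0$;
- a partition of $\{0,1,2,\dots\}$ into finite intervals $I_1,I_2,\dots$, called *runs*.

The runs need not be numbered in their natural order. We call $l$ the *level* of $I_l$ and of each $k\in I_l$. The vectors $d_k=\xi_k-\xi_{k+1}-N\xi_k$ must satisfy the following conditions.

**(S1)** $\langle d_k,\xi_m\rangle=0$ whenever $m$ has a higher level than $k$.

**(S2)** For each run, the matrix $(\langle d_k,\xi_m\rangle/t_k)_{k,m\in I_l}$ is symmetric and positive semidefinite, and the last weight of the run is strictly larger than its other weights.

**(S3)** $\|d_k\|^2<\kappa\langle d_k,\xi_k\rangle$ for every $k$.

To see the meaning of (S1), suppose that $d_k=\gamma_kM\xi_k$ with $M$ self-adjoint. Then $\langle d_k,\xi_m\rangle=(\gamma_k/\gamma_m)\langle d_m,\xi_k\rangle$. So (S1) is the limiting form of symmetry when a higher level means a much larger stepsize.

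## 3. Norm Convergence without Prior Knowledge of Operator Norms

In Subsections 3.1–3.3, all $C_i$ and $Q_j$ are closed subspaces. The solution set $\Gamma$ of (1) is then a closed subspace of $H_1\times H_2$. Put

$$z_k=(x_k,y_k),\qquad G(x,y)=Ax-By,\qquad S_k=\gamma_0+\dots+\gamma_k .$$

Then $\tau_k=\|Gz_k\|^2/\|G^*Gz_k\|^2\ge\|G\|^{-2}$. If $Gz_k=0$, the stepsize has no effect. In that case we put $\tau_k=+\infty$ and read (4) as $\gamma_k=1$.

### 3.1. Parallel and Cyclic Algorithms

We begin with the positive result. Its proof adapts an argument used in [10, 20].

**Theorem 3.1.** *Let $\{z_k\}$ be generated by (2) or (3), with $0<\gamma_k\le(2-\epsilon)\tau_k$ for some $\epsilon\in(0,1]$.*

*(i) If $\inf_k\gamma_k>0$, then $z_k\rightharpoonup P_\Gamma z_0$.*

*(ii) If $\sum_{k\ge1}\min\{\gamma_k/S_k,\,1/k\}=\infty$, then $z_k\to P_\Gamma z_0$.*

*(iii) If $p=r=1$ and $\sum_k\gamma_k=\infty$, then $z_k\to P_\Gamma z_0$.*

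*Proof.* Both algorithms have the form

$$u_k=z_k-\gamma_kG^*Gz_k,\qquad z_{k+1}=(I-N_k)u_k .$$

Here $0\le N_k\le I$, the sequence $\{N_k\}$ has period $pr$, and $\Gamma=\ker G\cap\bigcap_k\ker N_k$. After subtracting $P_\Gamma z_0$, we may assume that all $z_k$ lie in $\Gamma^\perp$.

Let $e_k=\gamma_k\|Gz_k\|^2+\langle N_ku_k,u_k\rangle$. Direct expansion gives

$$\|z_k\|^2-\|z_{k+1}\|^2\ge\epsilon e_k,\qquad\|z_k-u_k\|^2\le2e_k,\qquad\|u_k-z_{k+1}\|^2\le e_k .$$

So $\sum_ke_k<\infty$, and $\|z_k\|$ decreases to a limit. Let $b_m=\max_l\|N_l^{1/2}z_m\|$. For $m\le l<m+pr$ we have

$$\|N_l^{1/2}z_m\|\le\|N_l^{1/2}u_l\|+\|u_l-z_m\|.$$

Thus $b_m^2$ is at most a constant times $e_m+\dots+e_{m+pr-1}$, and

$$\sum_m\big(\gamma_m\|Gz_m\|^2+b_m^2\big)<\infty. \tag{7}$$

Along any subsequence with $Gz_m\to0$, every weak cluster point therefore lies in $\Gamma\cap\Gamma^\perp=\{0\}$. This proves (i).

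In cases (ii) and (iii) we have $S_m\to\infty$, and

$$S_m\|Gz_m\|^2+mb_m^2\le1\quad\text{for infinitely many }m. \tag{8}$$

In case (ii), this follows directly from (7). In case (iii), $b_m=0$ for $m\ge1$, and $\sum_m\gamma_m/S_m=\infty$ by the Abel–Dini theorem, so (8) again follows from (7).

Along the indices in (8) we have $Gz_m\to0$, hence $z_m\rightharpoonup0$. For such $m$ and for $n<m$, the Cauchy–Schwarz inequality gives

$$|\langle z_n-z_m,z_m\rangle|=\Big|\sum_{k=n}^{m-1}\big(\gamma_k\langle Gz_k,Gz_m\rangle+\langle N_ku_k,z_m\rangle\big)\Big|\le\Big(\sum_{k\ge n}e_k\Big)^{1/2}.$$

Letting $m\to\infty$ and then $n\to\infty$, we obtain $\lim\|z_m\|=0$. □

**Corollary 3.2.** *Let $\{\rho_k\}$ be as in (4). Algorithms (2) and (3) converge in norm to $P_\Gamma z_0$ in each of the following cases.*

*(a) The rule (4) is used, and either $p=r=1$ or $G$ has closed range.*

*(b) For a fixed $c\ge1$, the first stepsize is given by (4), and*

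$$\gamma_k=\min\Big\{\rho_k\tau_k,\ \frac ck\sum_{i<k}\gamma_i\Big\}\qquad(k\ge1). \tag{9}$$

*Proof.* In all cases $\inf_k\gamma_k>0$; for (9) this follows by induction. If $p=r=1$, use Theorem 3.1(iii). If $G$ has closed range, the stepsizes (4) are also bounded above, and Theorem 3.1(ii) applies. Under (9) we have $\gamma_k/S_k\le c/k$, so

$$\min\{\gamma_k/S_k,1/k\}\ge\gamma_k/(cS_k).$$

The series of these numbers diverges by the Abel–Dini theorem. □

Our main theorem shows that the restrictions in (a) cannot be dropped.

**Theorem 3.3.** *Let $0<\inf_k\rho_k\le\sup_k\rho_k<2$. Consider either the parallel algorithm (2) with $p=2$, $r=1$ and $\lambda_1=\lambda_2=1/2$, or the cyclic algorithm (3) with $p=2$ and $r=1$. Let $H_2=\mathbb R$, $Q_1=\{0\}$, $B=0$ and $y_0=0$.*

*There are a separable Hilbert space $H_1=H_3$, closed subspaces $C_1,C_2\subset H_1$, a self-adjoint Hilbert–Schmidt operator $A$ on $H_1$, and a point $x_0$, such that:*

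*(i) the only solution of (1) is $(0,0)$;*

*(ii) with the stepsizes $\gamma_k=\rho_k\tau_k$, we have $Ax_k\ne0$ for all $k$, and*

$$x_k\rightharpoonup0,\qquad\inf_k\|x_k\|>0 .$$

The proof occupies the next two subsections.

### 3.2. A Divergent Scheme

**Proposition 3.4.** *For every $\kappa\in(0,1/2]$ there is a $\kappa$-scheme whose sequence $\{\xi_k\}$ is not a Cauchy sequence.*

*Proof.* The scheme alternates between long runs, called *phases*, and runs of length one, called *links*. Phase $j$ moves slowly inside a plane and carries a small copy of the orbit of Lemma 2.2. Link $j$ leads from the end of phase $j$ to the beginning of phase $j+1$.

*Step 1: the vectors.* Take the data of Lemma 2.2, and put $\sigma=\kappa/4$. Let $H$ be the orthogonal sum of

- a space with orthonormal basis $\{e_q\}_{q\ge0}$;
- a space with orthonormal basis $\{c_j,c_j'\}_{j\ge0}$;
- copies $F_j$ of $F$, for $j\ge1$.

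We denote the copy of $f\in F$ in $F_j$ by $f^j$. We let $M_F$ and $N_F$ act on each copy.

Divide the quarter circle from $e_q$ to $e_{q+1}$ into $2^{q+2}$ equal arcs. Number all the arcs consecutively by $j=1,2,\dots$. Let $q(j)$ be the index of the quarter that contains arc $j$, and let $\theta_j$ be the angle of this arc. Then $\sum_j\theta_j^2<\infty$.

Let $o_j$ be the initial point of arc $j$ multiplied by $\prod_{i<j}(1-\theta_i^2)$. Then $\inf_j\|o_j\|>0$. Since $\cos\theta_j>1-\theta_j^2$, we also have $\langle o_j-o_{j+1},o_{j+1}\rangle>0$. Put $\beta_0=1$, and choose $\beta_j>0$ with $\beta_j^2<\langle o_j-o_{j+1},o_{j+1}\rangle$ for $j\ge1$. Define

$$a_j=o_j+\beta_{j-1}\big((1-\sigma)c_{j-1}+\sigma c_{j-1}'\big),\qquad b_j=o_{j+1}+\beta_jc_j,\qquad w_j=b_j+\tfrac12\eta_jf_{n+1}^j .$$

The small numbers $\eta_j>0$ are chosen below.

Since $\langle a_j-b_j,b_j\rangle>0$, Lemma 2.1 gives an operator $T_j$ on the plane $\Pi_j=\operatorname{span}\{a_j,b_j\}$ with $T_ja_j=b_j$. For an integer $K_j$, also chosen below, put

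$$L_j=I-T_j^{1/K_j}.$$

This operator on $\Pi_j$ is positive definite, and $\|L_j\|=O(1/K_j)$.

We call the planes $\Pi_j$ and the lines $\mathbb Rw_j$ *blocks*. Two distinct blocks, with indices $i$ and $j$, are *neighbors* if $|q(i)-q(j)|\le1$. Each block $E$ has a finite number $\deg E$ of neighbors. Distinct blocks that are not neighbors are orthogonal.

By Lemma 2.2(iii), there is $\chi\in F$ with $\langle\chi,f_i\rangle=0$ for $i\le n$ and $\langle\chi,f_{n+1}\rangle=2$. Define bounded functionals on $H$ by

$$w_j^*(h)=\frac{\langle h,\chi^j\rangle}{\eta_j},\qquad a_{j}^*(h)=\frac{\langle h,c_{j-1}'\rangle}{\sigma\beta_{j-1}},\qquad b_j^*(h)=\frac{\langle h,c_j\rangle}{\beta_j}-w_j^*(h)-(1-\sigma)a_{j+1}^*(h).$$

They are biorthogonal to the family $\{w_j,a_j,b_j\}$. Hence every block $E$ has a bounded projection $R_E:H\to E$ which vanishes on all other blocks and on all $f_i^j$ with $i\le n$.

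*Step 2: the levels.* Give $\Pi_j$ the rank $q(j)$ if $q(j)$ is even, and the rank $q(j)+2$ if $q(j)$ is odd. Give $\mathbb Rw_j$ the rank $q(j)+4$. Order the blocks by rank, and then by $j$, breaking any remaining ties arbitrarily. Each rank occurs finitely often, so this order numbers the blocks $1,2,\dots$. We call these numbers levels. The following facts are immediate.

- Every line is higher than all neighboring planes.
- $\mathbb Rw_{j+1}$ is higher than $\mathbb Rw_j$.
- Of two planes in the same quarter, the one with the larger index is higher.
- Of two planes in adjacent quarters, the one in the odd quarter is higher.

The integers $K_j$ will be chosen in a different order. We take the quarters in the order $1,0,3,2,5,4,\dots$, and the indices $j$ in decreasing order within each quarter. In this order, *every plane comes after all neighboring planes of higher level*.

*Step 3: the operator on the blocks.* Put $\nu_j=\eta_j^2/(16\|\chi\|^2)$. Define a symmetric bilinear form $\mathfrak n$ on the algebraic direct sum of the blocks as follows:

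$$\mathfrak n(u,u')=\langle L_ju,u'\rangle\quad\text{if }u\in\Pi_j\text{ and }u'\text{ lies in }\Pi_j\text{ or in a higher block}, \tag{10}$$

$$\mathfrak n(w_j,w_j)=\nu_j,\qquad\mathfrak n(w_j,w_{j+1})=-\tfrac12\eta_{j+1}^2\langle f_0,f_{n+1}\rangle . \tag{11}$$

On all pairs of blocks not covered by (10), (11) and symmetry, the form is zero. In particular, it vanishes between distinct blocks that are not neighbors. Let $\lambda(E)>0$ be the least eigenvalue of $\mathfrak n$ restricted to $E$.

Choose the $\eta_j$ successively, so small that

$$|\mathfrak n(w_j,w_{j+1})|\le\tfrac18\sqrt{\nu_j\nu_{j+1}},$$

and so that $\eta_j$ and $\eta_{j+1}$ are as small relative to $\beta_j$ as Step 6 requires. That requirement will not depend on the $K_i$. All blocks and all projections $R_E$ are now fixed.

Next choose the $K_j$, in the order of Step 2, so large that

$$\|L_j\|\,\|R_{\Pi_j}\|^2\le2^{-j-4},\qquad\|L_j\|\le\epsilon(\Pi_j,E)^2\lambda(E)\ \text{ for every higher neighbor }E\text{ of }\Pi_j. \tag{12}$$

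Here $\epsilon(E,E')=1/(2\max\{\deg E,\deg E'\})$. This is possible because the numbers $\lambda(E)$ in (12) are known when $K_j$ is chosen. Steps 4 and 5 impose further lower bounds on $K_j$, which do not depend on the other $K_i$.

Let $u\in\Pi_j$, and let $u'$ lie in a higher neighbor $E$. By (10) and (12),

$$|\mathfrak n(u,u')|\le\|L_j\|^{1/2}\mathfrak n(u,u)^{1/2}\|u'\|\le\epsilon(\Pi_j,E)\,\mathfrak n(u,u)^{1/2}\mathfrak n(u',u')^{1/2}.$$

Consecutive lines satisfy the corresponding bound with the constant $1/8$. For each block these constants add up to at most $3/4$. Moreover, the vectors $\chi^j$ are mutually orthogonal, so

$$\sum_E\mathfrak n(R_Eh,R_Eh)\le\Big(\tfrac1{16}+\tfrac1{16}\Big)\|h\|^2 .$$

By (5), the formula

$$\langle N_0h,h'\rangle=\sum_{E,E'}\mathfrak n(R_Eh,R_{E'}h')$$

therefore defines an operator with $0\le N_0\le I/4$. It vanishes on every $f_i^j$ with $i\le n$.

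If $\Pi_i$ is a lower neighbor of $\Pi_j$, then (12) gives $\|L_i\|\le\|L_j\|$. All neighboring lines are higher than $\Pi_j$. Summing over $\Pi_j$ and its finitely many neighbors, we obtain

$$\|L_ju-N_0u\|\le\frac{\mathsf C_j}{K_j}\|u\|\qquad(u\in\Pi_j), \tag{13}$$

where $\mathsf C_j$ is independent of all the $K_i$.

*Step 4: the sequence.* Define $\mu_j$ by $(1-\mu_j)^{K_j}=1/2$. We require $K_j>n+1$ and $\mu_j\le1/8$. On $F_j$ put

$$N_j=(1-\mu_j)N_F+\mu_j(I-M_F),$$

and extend $N_j$ by zero. Then $0\le N_j\le I/4$. Set $N=N_0+\sum_{j\geq1}N_j$, so that $0\le N\le I/2$.

Fix $j$, and abbreviate $K=K_j$, $\mu=\mu_j$ and $i_0=K-n-1$. For $0\le i\le K$ put

$$\pi_i=(I-L_j)^ia_j,\qquad\psi_i=\eta_j(1-\mu)^if^j_{\max\{0,\,i-i_0\}} .$$

Phase $j$ consists of the $K$ vectors $\pi_i+\psi_i$, $0\le i<K$. Their weights are

$$t^{(i)}=\mu\quad(i<i_0),\qquad t^{(i)}=\mu+(1-\mu)s_{i-i_0}\quad(i_0\le i<K).$$

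The last weight is strictly the largest. Link $j$ consists of the single vector $\pi_K+\psi_K=w_j$, with weight $1$.

The sequence $\{\xi_k\}$ lists phase 1, link 1, phase 2, link 2, and so on. Phase $j$ has the level of $\Pi_j$, and link $j$ has the level of $\mathbb Rw_j$.

For every $q$, some $\xi_k$ has a multiple of $e_q$ as its component in $\overline{\operatorname{span}}\{e_0,e_1,\dots\}$. The coefficients of these multiples are bounded away from zero. So $\{\xi_k\}$ is not a Cauchy sequence.

*Step 5: the conditions in a phase.* On $F_j$ we have, for every $s$,

$$I-N_j-\big(\mu+(1-\mu)s\big)M_F=(1-\mu)(I-N_F-sM_F).$$

Since $N_Ff_0=0$, Lemma 2.2 gives $\psi_{i+1}=(I-N_j-t^{(i)}M_F)\psi_i$ for $0\le i<K$. At the vector $\pi_i+\psi_i$ we therefore have

$$d=(L_j\pi_i-N_0\pi_i)+t^{(i)}M_F\psi_i . \tag{14}$$

The first term is orthogonal to every vector of the same run or of a higher run. This follows from (10) and from the fact that both $L_j\pi_i$ and $N_0\pi_i$ are orthogonal to all $f_l^m$ with $l\le n$.

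The second term lies in $F_j$. Outside phase $j$, the only member of the sequence with a component in $F_j$ is $w_j$. The second term is orthogonal to $w_j$, because $M_Ff_{n+1}=0$. This proves (S1).

The matrix in (S2) is $(\langle M_F\psi_i,\psi_{i'}\rangle)$, so (S2) holds.

For (S3), put

$$D=\langle d,\pi_i+\psi_i\rangle=t^{(i)}\langle M_F\psi_i,\psi_i\rangle .$$

As $K\to\infty$, we have $\mu\sim(\log2)/K$. Hence $D$ is at least a positive constant times $1/K$, uniformly in $i$. By Lemma 2.2(ii), there is $\kappa'<\kappa$ such that $\|t^{(i)}M_F\psi_i\|^2\le\kappa'D$ for all $i$ and all large $K$. By (13), the squared norm of the first term of (14) is $O(K^{-2})=o(D)$. Thus (S3) holds when $K_j$ is large enough.

*Step 6: the conditions in a link.* At the vector $w_j$ we have $d=d'-N_0w_j$, where

$$d'=\sigma\beta_j(c_j-c_j')+\tfrac12\eta_j(I-N_j)f^j_{n+1}-\eta_{j+1}f_0^{j+1}.$$

The vector $d'$ is orthogonal to all runs except phases $j$, $j+1$ and links $j$, $j+1$. Of these, only link $j+1$ is higher than link $j$. By (11),

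$$\langle d',w_{j+1}\rangle=\mathfrak n(w_j,w_{j+1})=\langle N_0w_j,w_{j+1}\rangle .$$

The vector $N_0w_j$ is orthogonal to all other higher runs, since a plane higher than $\mathbb Rw_j$ is not its neighbor. This proves (S1).

Finally, $\|N_0w_j\|^2\le\nu_j$, so

$$\langle d,w_j\rangle\ge\sigma\beta_j^2-\nu_j,\qquad\|d\|\le\sqrt2\,\sigma\beta_j+\eta_j\|f_{n+1}\|+\eta_{j+1}\|f_0\|+\sqrt{\nu_j}.$$

We have $2\sigma^2<\kappa\sigma$. Hence (S2) and (S3) hold when $\eta_j$ and $\eta_{j+1}$ are small enough relative to $\beta_j$. □

### 3.3. Recovering the Operator and the Subspaces

**Proposition 3.5.** *For every $\kappa\in(0,1/2]$ there are a separable Hilbert space $H$, an operator $I/4\le W\le I$, a trace-class operator $M_0\ge0$, numbers $\gamma_k>0$, and a non-Cauchy sequence $\{\xi_k\}$ with biorthogonal vectors $\xi_k^*$, with the following properties. If $D_k=\gamma_k\langle M_0\xi_k,\xi_k\rangle$, then*

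$$\xi_{k+1}=(W-\gamma_kM_0)\xi_k,\qquad\|\gamma_kM_0\xi_k\|^2<4\kappa D_k, \tag{15}$$

$$\langle M_0h,h\rangle\ge\sum_k2^{k+2}\frac{D_k}{\gamma_k^2}\langle h,\xi_k^*\rangle^2\qquad(h\in H). \tag{16}$$

*Proof.* Start from the scheme of Proposition 3.4.

*Step 1: making the scheme nondegenerate.* Fix a run $J=[k_1,k_2]$. Let $k_0$ be the last index before $k_1$ with a higher level than $J$. If there is no such index, let $k_0=-1$.

Add to $H$ an orthogonal summand $\mathbb R^{|J|}$. On it, let $N$ be diagonal with distinct entries in $(0,1/2)$. Add to each $\xi_k$ a component $\zeta_k$ in this summand, defined by $\zeta_k=0$ for $k\le k_0$, $\zeta_{k_0+1}=\delta_J(1,\dots,1)$, and

$$\zeta_{k+1}=(I-N)\zeta_k\quad(k_0<k<k_1),\qquad\zeta_{k+1}=\Big(1-\frac{t_k}{t_{k_2}}\Big)(I-N)\zeta_k\quad(k\in J).$$

Then $\zeta_{k_2+1}=0$, and we put $\zeta_k=0$ for all later $k$. By (S2) and Vandermonde's determinant, $\{\zeta_k\}_{k\in J}$ is a basis of $\mathbb R^{|J|}$.

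The new component of $d_k$ is $(t_k/t_{k_2})(I-N)\zeta_k$ for $k\in J$. It is $-\zeta_{k_0+1}$ for $k=k_0$, and it is zero for all other $k$. All indices with $\zeta_m\ne0$ have level at most that of $J$, which is lower than the level of $k_0$. Hence (S1) is preserved. The matrix in (S2) becomes positive definite for $J$, and is unchanged for the other runs.

Do this for every run. Each $d_k$ is changed by only finitely many runs, because a run that changes it has level at most that of $k$. Each run changes only finitely many $d_k$. So we can choose $\delta_J>0$ small enough that $\sum_J|J|\delta_J^2<\infty$ and (S3) is preserved. The new sequence is still not Cauchy.

Consider a finite sum $h=\sum_mh_m\xi_m$. Its component in the summand of $J$ involves only the coefficients $h_m$ with $m\le k_2$. Given those with $m<k_1$, it determines those with $m\in J$. By induction over the runs in their natural order, each $h_k$ is a linear function of the components of $h$ in finitely many of the new summands. Since $N$ is positive definite on each of these summands, there are $\delta_k>0$ with

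$$\langle Nh,h\rangle\ge\sum_k\delta_kh_k^2 . \tag{17}$$

Replace $H$ by the closed span of the $\xi_k$. Replace $N$ by its compression to this space, and each $d_k$ by its projection onto it. Conditions (S1)–(S3) remain true. By (17), the $\xi_k$ have biorthogonal vectors $\xi_k^*\in H$. Inequality (17) then holds on all of $H$, with $h_k=\langle h,\xi_k^*\rangle$.

*Step 2: interpolation.* Put $D_{km}=\langle d_k,\xi_m\rangle$. Let $\alpha_l>0$ be the least eigenvalue of the matrix in (S2) for $I_l$. We take $\gamma_k=\Lambda_lt_k$ for $k\in I_l$, where $\Lambda_1,\Lambda_2,\dots$ increase rapidly. Define symmetric matrices $(\mathsf m_{km})$ and $(\mathsf e_{km})$ by

$$\mathsf m_{km}=\frac{D_{km}}{\gamma_k},\qquad\mathsf e_{km}=0\qquad\text{if }k,m\text{ are in the same run},$$

$$\mathsf m_{km}=\frac{D_{mk}}{\gamma_m-\gamma_k},\qquad\mathsf e_{km}=-\gamma_k\mathsf m_{km}\qquad\text{if }m\text{ has a higher level than }k.$$

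By (S1) and (S2),

$$\gamma_k\mathsf m_{km}+\mathsf e_{km}=D_{km}\qquad\text{for all }k,m. \tag{18}$$

Only finitely many pairs $(k,m)$ have $l$ as the larger of their two levels. For fixed $\Lambda_1,\dots,\Lambda_{l-1}$, the corresponding entries of both matrices are $O(1/\Lambda_l)$. We can therefore choose the $\Lambda_l$ successively so that all of the following hold:

(a) $\sum_{k,m}(|\mathsf m_{km}|+|\mathsf e_{km}|)\|\xi_k^*\|\|\xi_m^*\|\le1/4$;

(b) $|\mathsf e_{km}|\le2^{-k-m-2}\sqrt{\delta_k\delta_m}$ and $|\mathsf e_{km}|\,\|\xi_m^*\|\le2^{-m-1}\sqrt{\kappa D_{kk}}$ for all $k,m$;

(c) $|\mathsf m_{km}|\le2^{-k-m-2}\sqrt{\alpha_l\alpha_{l'}/(\Lambda_l\Lambda_{l'})}$ for $k\in I_l$, $m\in I_{l'}$ and $l\ne l'$;

(d) $2^{k+2}D_{kk}/\gamma_k^2\le\alpha_l/(2\Lambda_l)$ for $k\in I_l$.

By (a), the series

$$M_0=\sum_{k,m}\mathsf m_{km}\,\xi_k^*\otimes\xi_m^*,\qquad \widetilde N=\sum_{k,m}\mathsf e_{km}\,\xi_k^*\otimes\xi_m^*$$

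converge in trace norm, and $\|\widetilde N\|\le1/4$. By (b), (5) and (17), we have $N+\widetilde N\ge0$. So $W=I-N-\widetilde N$ satisfies $I/4\le W\le I$. By (c) and (5),

$$\langle M_0h,h\rangle\ge\sum_l\frac{\alpha_l}{2\Lambda_l}\sum_{k\in I_l}h_k^2 .$$

Since $D_k=D_{kk}$, condition (d) now gives (16).

The $\xi_m$ span a dense subspace of $H$. Hence (18) means that

$$\gamma_kM_0\xi_k+\widetilde N\xi_k=d_k ,$$

which is the recursion in (15). Finally, (b) gives $\|\widetilde N\xi_k\|\le\sqrt{\kappa D_k}$, and (S3) gives $\|d_k\|<\sqrt{\kappa D_k}$. This proves the inequality in (15). □

*Proof of Theorem 3.3.* Apply Proposition 3.5 with $\kappa=\frac1{16}\inf_k\rho_k$. Put

$$C=W^{1/2}\ \text{ in the parallel case},\qquad C=\Big(\frac{I+W}2\Big)^{1/2}\ \text{ in the cyclic case},$$

and let $S=(I-C^2)^{1/2}$. In both cases $I/2\le C\le I$.

*The subspaces.* We use the two-subspace model of Halmos [8]. On $H_1=H\times H\times\ell^2$, consider the isometries

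$$J_\pm:H\to H_1,\qquad J_\pm\xi=(C\xi,\pm S\xi,0).$$

Let $C_1=J_+H$ and $C_2=J_-H$. Then

$$J_\pm J_\pm^*(a,b,c)=J_\pm(Ca\pm Sb),\qquad\tfrac12(P_{C_1}+P_{C_2})(a,b,c)=(C^2a,S^2b,0). \tag{19}$$

*The operator.* Let $g_k=\gamma_kC^{-1}M_0\xi_k$. By (15), $\|g_k\|^2<16\kappa D_k\le\rho_kD_k$. Put

$$r_k=(\rho_kD_k-\|g_k\|^2)^{1/2},$$

so that $r_k^2\le2D_k$. Let $\{\varepsilon_k\}_{k\ge0}$ be the standard basis of $\ell^2$, and define

$$\Theta\varepsilon_k=2^{-k-1}\varepsilon_k,\qquad Vh=\sum_k\frac{r_k}{\gamma_k}\langle h,\xi_k^*\rangle\varepsilon_k .$$

By (16), the operator $V:H\to\ell^2$ is bounded, and

$$|\langle Vh,c\rangle|\le\langle M_0h,h\rangle^{1/2}\langle\Theta c,c\rangle^{1/2}.$$

Consequently the self-adjoint operator

$$M(a,b,c)=\big(C^{-1}M_0C^{-1}a+C^{-1}V^*c,\ \ 0,\ \ VC^{-1}a+\Theta c\big)$$

is positive semidefinite. Its trace is finite, so $A=M^{1/2}$ is a Hilbert–Schmidt operator.

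*The stepsizes.* Let $x=(C\xi_k,b,0)$, with any $b\in H$. Then

$$\gamma_kMx=(g_k,0,r_k\varepsilon_k),\qquad\gamma_k\|Ax\|^2=D_k>0,\qquad\gamma_k^2\|A^*Ax\|^2=\rho_kD_k .$$

Hence $\gamma_k=\rho_k\|Ax\|^2/\|A^*Ax\|^2$. This is exactly the stepsize that the rule (4) produces at $x$.

*The iterates.* In the parallel case, start from $x_0=(C\xi_0,0,0)$. If $x_k=(C\xi_k,0,0)$, then (19) and (15) give

$$x_{k+1}=\big(C^2(C\xi_k-g_k),0,0\big)=\big(C(W-\gamma_kM_0)\xi_k,0,0\big)=(C\xi_{k+1},0,0).$$

In the cyclic case, start from $x_0=J_-\xi_0$. If $x_k=J_\pm\xi_k$, the next projection is onto $J_\mp H$. Since $C^2-S^2=W$,

$$x_{k+1}=J_\mp\big(C(C\xi_k-g_k)-S^2\xi_k\big)=J_\mp(W-\gamma_kM_0)\xi_k=J_\mp\xi_{k+1}.$$

In both cases the first component of $x_k$ is $C\xi_k$. So $\{x_k\}$ does not converge in norm.

Finally, let $\Gamma_1=C_1\cap C_2\cap\ker A$. This subspace reduces $A$, $P_{C_1}$ and $P_{C_2}$. Restrict the problem to $\Gamma_1^\perp$, and subtract $P_{\Gamma_1}x_0$ from all iterates. The stepsizes do not change, and (i) now holds. Theorem 3.1(i) gives $x_k\rightharpoonup0$. The norms $\|x_k\|$ are nonincreasing and do not tend to zero, so their infimum is positive. □

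### 3.4. Remarks and Applications

**Remark 3.6.**

(a) The choice $B=0$ is not essential. Take instead $H_2=H_1$, $B=A$, $r=2$, $Q_j=C_j$ and $y_0=-x_0$, with equal weights in the parallel case. Then $y_k=-x_k$, and the iterates $x_k$ are unchanged.

(b) With $B=0$, the algorithms treat the multiple-set split feasibility problem $x\in C_1\cap C_2$, $Ax\in\{0\}$. The rule (4) is then the stepsize of López et al. [15].

(c) The operator and the subspaces in Theorem 3.3 are built for the purpose, and they depend on $\{\rho_k\}$. By Theorem 3.1(ii), the stepsizes of the example are neither bounded nor nondecreasing. We do not know whether the series condition in that theorem is sharp.

We next apply Theorem 3.3 to two other methods. For linear equations $A_ix=0$, the *minimal-error Kaczmarz method* applies cyclically the steps

$$x\mapsto x-\frac{\|A_ix\|^2}{\|A_i^*A_ix\|^2}A_i^*A_ix .$$

For a finite family $\mathcal B$ of closed subspaces, the *extrapolated block projection* with equal weights [18, 7] is

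$$x\mapsto x+\frac{\frac1{|\mathcal B|}\sum_{E\in\mathcal B}\|P_Ex-x\|^2}{\|\bar x-x\|^2}(\bar x-x),\qquad\bar x=\frac1{|\mathcal B|}\sum_{E\in\mathcal B}P_Ex .$$

In both methods, a step with zero denominator is skipped.

**Corollary 3.7.** *(a) There is a consistent system of four bounded linear equations in a Hilbert space, and a starting point, for which the minimal-error Kaczmarz method does not converge in norm.*

*(b) There are closed subspaces $E_1,\dots,E_4$ of a Hilbert space, and a starting point, for which extrapolated block projections with the periodic order*

$$\{E_3,E_4\},\ \{E_1\},\ \{E_3,E_4\},\ \{E_2\},\ \dots$$

*do not converge in norm.*

*Proof.* Take the cyclic example of Theorem 3.3 with $\rho_k\equiv1$.

For (a), use the operators $A$, $I-P_{C_1}$, $A$, $I-P_{C_2}$. The minimal-error step for $I-P_{C_i}$ is $P_{C_i}$, so every second iterate is one of the $x_k$.

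For (b), rescale $A$ so that $M=A^*A\le I$. This does not change the iterates. As in (19), there are subspaces $E_3,E_4\subset H_1\times H_1$ with

$$\tfrac12(P_{E_3}+P_{E_4})=(I-M)\oplus M .$$

At a point $(x,0)$, the extrapolated step for this block is

$$\Big(x-\frac{\langle Mx,x\rangle}{\|Mx\|^2}Mx,\ 0\Big).$$

It remains to take $E_i=C_i\times\{0\}$ for $i=1,2$. □

**Remark 3.8** (Relationship to Zhao and He's work). The stepsizes (4) satisfy condition (17) of [22], namely $\epsilon<\gamma_k<2\tau_k-\epsilon$ for small $\epsilon>0$. The proof of [22, Theorem 3.3] states that such stepsizes are bounded. Our example shows that they need not be. If boundedness were automatic, Theorem 3.1(ii) would give norm convergence for every subspace problem.

Theorem 3.3 does not contradict the weak convergence of (2) and (3), which is confirmed for subspaces and the rule (4) by Theorem 3.1(i). It shows that weak convergence is all that this rule can guarantee, even for linear problems. For subspace problems, the rule (9) recovers strong convergence with one extra stored number, and without anchoring, additional projections or knowledge of $\|A\|$ and $\|B\|$.

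## References

[1] S. Bartz, H.H. Bauschke, Y. Gao and W.M. Moursi, Strong convergence of FISTA for affinely constrained convex quadratic minimization, arXiv:2604.01636 (2026).

[2] H.H. Bauschke, P.L. Combettes and S.G. Kruk, Extrapolation algorithm for affine-convex feasibility problems, Numer. Algorithms 41 (2006) 239–274.

[3] H.H. Bauschke and T.T. Tung, A family of alternating projection examples whose Cesàro means fail to converge strongly, arXiv:2611.14829 (2026).

[4] M.N. Bùi, H. Luo and X. Wang, The Douglas–Rachford algorithm for normal cones converges only weakly, arXiv:2610.26147 (2026).

[5] C. Byrne, Iterative oblique projection onto convex sets and the split feasibility problem, Inverse Probl. 18 (2002) 441–453.

[6] Y. Censor and T. Elfving, A multiprojection algorithm using Bregman projections in a product space, Numer. Algorithms 8 (1994) 221–239.

[7] P.L. Combettes, Hilbertian convex feasibility problem: convergence of projection methods, Appl. Math. Optim. 35 (1997) 311–330.

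[8] P.R. Halmos, Two subspaces, Trans. Amer. Math. Soc. 144 (1969) 381–389.

[9] I. Halperin, The product of projection operators, Acta Sci. Math. (Szeged) 23 (1962) 96–99.

[10] M. Hanke, A. Neubauer and O. Scherzer, A convergence analysis of the Landweber iteration for nonlinear ill-posed problems, Numer. Math. 72 (1995) 21–37.

[11] H.S. Hundal, An alternating projection that does not converge in norm, Nonlinear Anal. 57 (2004) 35–61.

[12] E. Kopecká and V. Müller, A product of three projections, Studia Math. 223 (2014) 175–186.

[13] E. Kopecká and A. Paszkiewicz, Strange products of projections, Israel J. Math. 219 (2017) 271–286.

[14] A. Leitão and B.F. Svaiter, On projective Landweber–Kaczmarz methods for solving systems of nonlinear ill-posed equations, Inverse Probl. 32 (2016) 025004.

[15] G. López, V. Martín-Márquez, F. Wang and H.K. Xu, Solving the split feasibility problem without prior knowledge of matrix norms, Inverse Probl. 28 (2012) 085004.

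[16] A. Moudafi, Alternating CQ-algorithm for convex feasibility and split fixed-point problems, J. Nonlinear Convex Anal. 15 (2014) 809–818.

[17] A. Paszkiewicz, The Amemiya–Ando conjecture falls, arXiv:1203.3354 (2012).

[18] G. Pierra, Decomposition through formalization in a product space, Math. Program. 28 (1984) 96–115.

[19] B.T. Polyak, Minimization of unsmooth functionals, USSR Comput. Math. Math. Phys. 9 (1969) 14–29.

[20] M. Sakai, Strong convergence of infinite products of orthogonal projections in Hilbert space, Appl. Anal. 59 (1995) 109–120.

[21] A.B. Taylor, J.M. Hendrickx and F. Glineur, Smooth strongly convex interpolation and exact worst-case performance of first-order methods, Math. Program. 161 (2017) 307–345.

[22] J. Zhao and S. He, Solving the general split common fixed-point problem of quasi-nonexpansive mappings without prior knowledge of operator norms, Filomat 31 (2017) 559–573.
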